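# A Convex-Envelope Proof for Output-Lifted Learning Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the three guarantees that Nair, Rosolia and Borrelli state for output-lifted Learning Model Predictive Control (LMPC): recursive feasibility, convergence, and non-increasing iteration cost from a common initial state. The setting is theirs: box constraints, a convex positive definite stage cost, a reconstruction map that is monotone along lines and continuous at the equilibrium, a successful first iteration, and existence of online minimizers. The terminal cost is the largest convex function below the stored costs. Its Bellman update is another convex function below those costs, so it cannot be larger. This observation replaces the separate invariance and control Lyapunov constructions. We also state two conditions that the original proof uses without listing them. Convex combinations of stored lifted outputs must be realizable and, for the cost guarantee only, the stage cost must be determined by the current state and input. Scalar examples show that neither can be dropped.

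## I. Introduction

Model Predictive Control (MPC) approximates an infinite-horizon control problem by a sequence of finite-horizon ones. Its classical analysis requires a control invariant terminal set and a Control Lyapunov Function (CLF) on that set [1]. For repeated tasks, the LMPC of Rosolia and Borrelli [2] builds both from earlier executions. For linear systems, the resulting discrete objects can be convexified [3]. Nair, Rosolia and Borrelli [4] carried this over to a class of nonlinear systems by convexifying windows of consecutive outputs. Their main result, Theorems 1–3 of [4], is the subject of this note.

The proofs in [3], [4] and in the robust extension [5] are constructive. They build an input that keeps the state in the terminal set, and separately verify that the terminal cost decreases. In [4] this takes three propositions and an appendix, and the closed-loop analysis then also invokes continuity of the optimal cost.

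Shorter general analyses are available. Li et al. [6] derive feasibility and cost improvement from one Bellman inequality, for terminal costs that are costs of base policies. Kordabad et al. [7] show that such an inequality suffices even when no input attains it. Neither result supplies the inequality for the interpolated terminal cost of [4].

We obtain that inequality from the maximality of a convex envelope, so that it need only be checked at the stored points. The standard shift argument, written out in full, then gives the three guarantees. The proof uses no optimal multipliers, no invariance proposition, no definiteness of the terminal cost and no continuity of the optimal cost. Its hypotheses are those listed in [4] (our Assumptions 1 and 2), existence of online minimizers, and two conditions used within the proofs of [4] (our Assumptions 3 and 4).

The tools are classical. Convex envelopes and partial minimization are treated in [8, §5]. Checking a convex condition only at generating points underlies vertex control [9], and convex interpolation of sampled costs is used to bound value functions in [10], [11]. The shift argument is that of [1], used as in [6], [7]. Our contribution is the shorter route through these tools to the result of [4].

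Sections II and III fix the setting. Section IV recalls the controller and proves the Bellman inequality, and Section V derives the guarantees. Section VI gives the two examples, which the proof does not use.

## II. Problem Formulation

The system and its output are

$$x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t)\in\mathbb R^m, \tag{1}$$

where $f:\mathbb X\times\mathbb U\to\mathbb X$, $\mathbb X\subseteq\mathbb R^n$ and $\mathbb U\subseteq\mathbb R^m$. A *trajectory* is any solution $(x_t,u_t)_{t\ge0}$ of (1). It is *successful* if it obeys the constraints $(x_t,u_t)\in\mathcal X\times\mathcal U$ at all times and its state converges to a given equilibrium $x_F=f(x_F,0)$.

Fix $R\ge1$. The *window* and the *lifted output* of a trajectory at time $t$ are

$$\mathbf y_t=[y_t,\dots,y_{t+R-1}],\qquad \mathbf Y_t=[y_t,\dots,y_{t+R}].$$

For $\mathbf Y\in\mathbb R^{m\times(R+1)}$, let $\mathbf Y^-$ and $\mathbf Y^+$ denote its first and last $R$ columns. Thus $\mathbf Y_t^-=\mathbf y_t$ and $\mathbf Y_t^+=\mathbf y_{t+1}$. The constant trajectory $(x_F,0)$ has window $\mathbf y_F$ and lifted output $\mathbf Y_F$.

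The stage cost $C:\mathbb R^{m\times R}\to[0,\infty)$ is convex and continuous, and vanishes exactly at $\mathbf y_F$. Superscripts index iterations of the task. The cost-to-go of iteration $i$ at time $k$ is

$$\mathcal C^i_k=\sum_{t\ge k}C(\mathbf y^i_t)=C(\mathbf y^i_k)+\mathcal C^i_{k+1}.$$

## III. Preliminaries

Costs take values in $[0,\infty]$, with $\inf\emptyset=\infty$ and $0\cdot\infty=0$. If $g\ge0$ is convex on a convex set $K$ and $L$ is linear, then

$$z\mapsto\inf\{g(w): w\in K,\ Lw=z\}\quad\text{is convex.} \tag{2}$$

Indeed, let $w,w'$ be feasible for $z,z'$ and let $0<s<1$. Then $sw+(1-s)w'$ is feasible for $sz+(1-s)z'$ and costs at most $sg(w)+(1-s)g(w')$. Taking infima over $w$ and $w'$ gives (2).

## IV. Output-Lifted LMPC

### A. Lifted Output Map Properties

The first assumption collects Assumptions 1–3 of [4].

**Assumption 1.** There is a map $\mathcal F:\mathbb R^{m\times(R+1)}\to\mathbb X\times\mathbb U$, of the form $\mathcal F(\mathbf Y)=(\mathcal F_x(\mathbf Y^-),\mathcal F_u(\mathbf Y))$, such that:

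- (A) $(x_t,u_t)=\mathcal F(\mathbf Y_t)$ along every trajectory;
- (B) $\mathcal F$ is continuous at $\mathbf Y_F$;
- (C) each component of $\mathcal F$ is monotone along every line, and $\mathcal X,\mathcal U$ are boxes.

The set $\mathcal F^{-1}(\mathcal X\times\mathcal U)$ is convex, because on a segment each component of $\mathcal F$ stays between its values at the endpoints.

### B. Stored Data

Iteration $j\ge1$ uses the data of the earlier successful iterations, whose indices form the set $\mathcal I_j$.

**Assumption 2.** Iteration $0$ starts at $x_S$, is successful, and has finite cost.

This is Assumption 4 of [4]. Finite cost is no restriction, since otherwise every $\mathcal C^0_k$ is infinite and the controller below cannot start from any state.

Fix $j$, let $(i,k)$ range over $i\in\mathcal I_j$ and $k\ge0$, and put $\mathcal A=\operatorname{conv}\{\mathbf Y^i_k\}$. Every $\mathbf Y^i_k$ lies in the convex set $\mathcal F^{-1}(\mathcal X\times\mathcal U)$, so

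$$\mathcal F(\mathcal A)\subseteq\mathcal X\times\mathcal U. \tag{3}$$

**Assumption 3.** At each iteration, every $\mathbf Y\in\mathcal A$ is the initial lifted output of some trajectory. That trajectory is not required to obey the constraints.

**Assumption 4** (for Theorem 3 only). There is a function $c$ such that $C(\mathbf y_t)=c(x_t,u_t)$ along every trajectory.

**Remark 1.** Both conditions are used in [4]. Assumption 3 enters at its equation (19), where inputs generating a convex combination of lifted outputs are taken to exist. It holds whenever every output sequence comes from a trajectory, which is the global form of flatness in the sense of [12]. Assumption 4 is asserted after equation (24) of [4], in the stronger form that $C$ depends on the state alone, and it is used in equation (33) there. It is automatic for $R\le2$.

If the unique reconstruction in Definition 1 of [4] is read as injectivity of $\mathcal F$, both conditions follow from Assumption 1(A). A trajectory starting with the pair $\mathcal F(\mathbf Y)$ must then have $\mathbf Y_0=\mathbf Y$, and $(x_t,u_t)$ determines $\mathbf Y_t$. If the definition is read as Assumption 1(A) alone, Section VI shows that neither condition can be omitted.

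### C. Convex Terminal Cost

The terminal cost, denoted $Q^{j-1}$ in [4], is

$$Q(\mathbf y)=\inf\Big\{\sum_{i,k}\lambda^i_k\mathcal C^i_k:\ \lambda^i_k\ge0,\ \sum_{i,k}\lambda^i_k=1,\ \sum_{i,k}\lambda^i_k\mathbf y^i_k=\mathbf y\Big\}. \tag{4}$$

We take finitely many weights to be nonzero. Allowing countably many defines the same function (see the Appendix).

Say that $g:\mathbb R^{m\times R}\to[0,\infty]$ is *below the data* if $g(\mathbf y^i_k)\le\mathcal C^i_k$ for all $(i,k)$. Then $Q$ is the *largest convex function below the data*. It is convex by (2), a unit weight shows that it is below the data, and Jensen's inequality gives $g\le Q$ for every convex $g$ below the data.

Define the Bellman update of $Q$ by

$$(TQ)(\mathbf y)=\inf\{C(\mathbf Y^-)+Q(\mathbf Y^+):\ \mathbf Y\in\mathcal A,\ \mathbf Y^-=\mathbf y\}.$$

**Proposition 1.** $TQ\le Q$.

*Proof.* The function $TQ$ is convex by (2). It is below the data, because the choice $\mathbf Y=\mathbf Y^i_k$ gives

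$$(TQ)(\mathbf y^i_k)\le C(\mathbf y^i_k)+Q(\mathbf y^i_{k+1})\le C(\mathbf y^i_k)+\mathcal C^i_{k+1}=\mathcal C^i_k.$$

The largest function with these two properties is $Q$. ∎

### D. LMPC Feedback Policy

Fix a horizon $N\ge1$. A *plan from $x$* consists of states $x_0=x,x_1,\dots,x_N$, inputs $u_0,\dots,u_{N-1}$ and matrices $\mathbf y_0,\dots,\mathbf y_N\in\mathbb R^{m\times R}$ such that $x_N=\mathcal F_x(\mathbf y_N)$ and, for $k<N$:

- $(x_k,u_k)\in\mathcal X\times\mathcal U$ and $x_{k+1}=f(x_k,u_k)$;
- $\mathbf y_k$ is the column $h(x_k)$ followed by the first $R-1$ columns of $\mathbf y_{k+1}$.

The LMPC problem and its region of attraction are

$$J^j(x)=\inf_{\text{plans from }x}\Big[\sum_{k=0}^{N-1}C(\mathbf y_k)+Q(\mathbf y_N)\Big],\qquad \mathcal R^j=\{x:J^j(x)<\infty\}. \tag{5}$$

This is problem (27) of [4]. Its terminal constraint $\mathbf y_N\in\operatorname{conv}\{\mathbf y^i_k\}$ is enforced by $Q$, which is infinite outside that set.

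At $x^j_t\in\mathcal R^j$, the controller selects any optimal plan and applies its first input. As in [4], this definition presupposes that an optimal plan exists, and we assume so throughout. We write $\hat{\mathbf y}_t$ for the matrix $\mathbf y_0$ of the selected plan. Its first column is the actual output $y^j_t$, and its other columns are predictions.

Any $N$ consecutive steps of a trajectory that obey the constraints form a plan, together with the trajectory's own windows. Applying this to a stored trajectory, and using that $Q$ is below the data, gives

$$J^j(x^i_k)\le\mathcal C^i_k\qquad(i\in\mathcal I_j,\ k\ge0). \tag{6}$$

In particular, $x_S\in\mathcal R^j$ for every $j\ge1$ by Assumption 2.

## V. Properties of the Strategy

### A. Recursive Feasibility

**Theorem 1.** Let Assumptions 1–3 hold, let $j\ge1$, and let $x^j_0\in\mathcal R^j$. Then for all $t\ge0$ the closed loop satisfies $x^j_t\in\mathcal R^j$, $(x^j_t,u^j_t)\in\mathcal X\times\mathcal U$, and

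$$C(\hat{\mathbf y}_t)+J^j(x^j_{t+1})\le J^j(x^j_t). \tag{7}$$

*Proof.* Suppose $x^j_t\in\mathcal R^j$, and denote the selected plan by $(x_k,u_k,\mathbf y_k)$. Take any $\mathbf Y\in\mathcal A$ with $\mathbf Y^-=\mathbf y_N$. One exists because $(TQ)(\mathbf y_N)\le Q(\mathbf y_N)<\infty$.

By Assumption 3, some trajectory has initial lifted output $\mathbf Y$. Its first state-input pair is $\mathcal F(\mathbf Y)=(x_N,\mathcal F_u(\mathbf Y))$, which obeys the constraints by (3). Attach this trajectory to the end of the plan. The joined trajectory obeys the constraints at times $0,\dots,N$, and its windows at times $0,\dots,N+1$ are $\mathbf y_0,\dots,\mathbf y_N,\mathbf Y^+$. Its part from time $1$ to time $N+1$ is therefore a plan from $x_1=x^j_{t+1}$, so

$$C(\mathbf y_0)+J^j(x^j_{t+1})\le\sum_{k=0}^{N-1}C(\mathbf y_k)+C(\mathbf Y^-)+Q(\mathbf Y^+).$$

The infimum of the last two terms over $\mathbf Y$ is $(TQ)(\mathbf y_N)$, which is at most $Q(\mathbf y_N)$ by Proposition 1. This proves (7), and hence $x^j_{t+1}\in\mathcal R^j$. The applied pair obeys the constraints because it begins a plan. Induction on $t$ completes the proof. ∎

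### B. Convergence

**Theorem 2.** Under the hypotheses of Theorem 1, $x^j_t\to x_F$ and $u^j_t\to0$.

*Proof.* Summing (7) and using $J^j\ge0$ gives

$$\sum_{t\ge0}C(\hat{\mathbf y}_t)\le J^j(x^j_0)<\infty. \tag{8}$$

For $\varepsilon>0$, the function $C$ has a positive minimum on the sphere of radius $\varepsilon$ about $\mathbf y_F$. Since $C$ is convex and $C(\mathbf y_F)=0$, this minimum also bounds $C$ from below outside the sphere. Thus (8) forces $\hat{\mathbf y}_t\to\mathbf y_F$.

Taking first columns gives $y^j_t\to h(x_F)$, so $\mathbf Y^j_t\to\mathbf Y_F$. By Assumption 1(A) and (B),

$$(x^j_t,u^j_t)=\mathcal F(\mathbf Y^j_t)\to\mathcal F(\mathbf Y_F)=(x_F,0).\qquad∎$$

### C. Performance Improvement

**Theorem 3.** Let Assumptions 1–4 hold, and let every iteration start at $x_S$. Then $\mathcal C^j_0\le\mathcal C^i_0$ whenever $j>i\ge0$.

*Proof.* Since $x_S$ lies in every region of attraction, Theorems 1 and 2 make every iteration successful. Hence $i\in\mathcal I_j$. The joined trajectory in the proof of Theorem 1 starts with the pair $(x^j_t,u^j_t)$ and the window $\hat{\mathbf y}_t$. Assumption 4 therefore gives $C(\hat{\mathbf y}_t)=c(x^j_t,u^j_t)=C(\mathbf y^j_t)$. Now (8) and (6) yield

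$$\mathcal C^j_0\le J^j(x_S)\le\mathcal C^i_0.\qquad∎$$

### D. Extension for Input Costs

Assumption 1(C) was used only to make $\mathcal F^{-1}(\mathcal X\times\mathcal U)$ convex, so that convexity can replace it. This covers the treatment of input costs in [4, §V-D]. There the state is enlarged to $(x,u)$, with $u_{t+1}=\alpha u_t+\beta z_t$, $\beta\ne0$, and an unconstrained new input $z_t$.

The formulas

$$(x_t,u_t)=\mathcal F(\mathbf Y_t),\qquad z_t=\big(\mathcal F_u(\mathbf Y_{t+1})-\alpha\mathcal F_u(\mathbf Y_t)\big)/\beta$$

give Assumption 1(A) and (B) with $R+1$ in place of $R$. The preimage of the constraints is $\mathcal F^{-1}(\mathcal X\times\mathcal U)\times\mathbb R^m$, which is convex. Theorems 1–3 therefore apply, with the conditions on the stage cost and Assumptions 2–4 read for the enlarged system.

## VI. Examples

In both examples $\mathbb X=\mathbb U=\mathbb R$, $h(x)=x$, $x_F=0$ and $N=1$.

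### A. Loss of Feasibility Without Assumption 3

Let $f(x,u)=2x-g(u)$, where $g(u)=u$ for $u\le1$ and $g(u)=u+6$ for $u>1$. Take $R=1$, $\mathcal X=[0,4]$, $\mathcal U=[0,2]$ and $C(y)=|y|$. The function $g$ has a continuous nondecreasing left inverse $\gamma$, equal to $1$ on $[1,7]$. Assumption 1 holds with $\mathcal F(y_0,y_1)=(y_0,\gamma(2y_0-y_1))$, and Assumption 4 holds because $R=1$.

Let iteration $0$ have states $4,0,0,\dots$ and inputs $2,0,0,\dots$. Then $Q(y)=y$ on $[0,4]$, and $Q$ is infinite elsewhere. The successors of $x$ under inputs in $\mathcal U$ form the set

$$[2x-8,\,2x-7)\cup[2x-1,\,2x].$$

So $2\in\mathcal R^1$, and the unique optimal plan from $2$ leads to $3$. No successor of $3$ lies in $[0,4]$, and recursive feasibility fails.

### B. Increase of Cost Without Assumption 4

Let $f(x,u)=u$, $R=3$, $\mathcal F(y_0,\dots,y_3)=(y_0,y_1)$, $\mathcal X=\mathcal U=[-2,2]$, and

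$$C(p,q,r)=|p|+|q|+|r|+4\max\{0,\,p-r-1\}.$$

Let iteration $0$ have states $2,0,1,0,0,\dots$. Assumptions 1–3 hold. The stored windows $(2,0,1)$, $(0,1,0)$, $(1,0,0)$, $(0,0,0)$ have costs-to-go $5,2,1,0$. On their convex hull, $Q(p,q,r)=p+2q+3r$, with $p,r\ge0$ and $0\le q\le1$.

A plan from $x_S=2$ with terminal window $(p,q,r)$ in this hull costs

$$C(2,p,q)+Q(p,q,r)=6+2p-q+3r.$$

The unique minimizer is $(0,1,0)$, so the state moves to $0$. There the unique optimal plan is to stay, at zero cost. Iteration $1$ is therefore $2,0,0,\dots$, and $\mathcal C^1_0=C(2,0,0)=6>5=\mathcal C^0_0$.

Requiring $R$ to be minimal would not help. Adjoin a decoupled chain of three delays that is at rest, and add the $\ell^1$ norm of its output window to $C$. Then $R=3$ is minimal and the computation is unchanged.

## VII. Conclusion

Under Assumptions 1–3 and existence of online minimizers, output-lifted LMPC is recursively feasible and convergent from its region of attraction. With Assumption 4 and a common initial state, its iteration cost does not increase. The table shows what becomes of each step of the original proof.

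| Step in [4] | In this note |
|---|---|
| Proposition 1 and its inductive appendix | One sentence after Assumption 1 |
| Control invariance (Proposition 2) and CLF decrease (Proposition 3, part 2) | Maximality of $Q$, and the joining step in Theorem 1 |
| Existence of optimal multipliers, definiteness of $Q$, and membership of $\mathbf y_F$ in the safe set (Proposition 3, part 1) | Not needed |
| Separate arguments for feasibility and descent | Inequality (7) |
| Continuity of the optimal cost at $x_F$ | Not needed |

## Appendix: Countably Many Weights

The sums defining $Q$ in [4] run over all stored times. To see that this agrees with (4), we recall the standard fact that a convergent convex combination $z=\sum_\nu\lambda_\nu z_\nu$ in $\mathbb R^d$, with all $\lambda_\nu>0$, lies in $\operatorname{conv}\{z_\nu\}$.

If it did not, proper separation [8, Theorem 11.3] would give an affine function $a$ with $a(z)=0$, all $a(z_\nu)\ge0$, and some $a(z_\nu)>0$. This contradicts $a(z)=\sum_\nu\lambda_\nu a(z_\nu)$. Applied to the points $(\mathbf y^i_k,\mathcal C^i_k)$, the fact shows that every finite value obtained in (4) with countably many weights is also obtained with finitely many.
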